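# Kronecker Product Models with an Arbitrary Hierarchical Factor

Claude

*Autonomous unpublished manuscript*

### A polynomial threshold for the expected dimension

**Abstract.** A Kronecker product model couples a visible exponential family, with sufficient statistics of rank $a$, to a hidden one, with sufficient statistics of rank $b$. Montúfar and Morton obtained its dimension for visible $k$-interaction models whose state space admits a suitable error correcting code. We show that both restrictions can be dropped once the visible state space is polynomially large in $a$. If the visible family is any hierarchical model with $N\ge a^{12}$ states, then the dimension is $\min\{N,ab\}-1$ for every hidden family. The exponent cannot be smaller than $2$. We also measure the reach of the tropical method. It always recovers a fraction $1-1/e$ of the Jacobian rank, and there are models where it recovers little more than $3/4$.

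*Keywords:* expected dimension, hierarchical model, secant variety, Kronecker product, tropical geometry

*MSC2020:* 14N07, 62R01, 14T90

## 1 Introduction

Hidden variables are a standard means of enlarging an exponential family. A basic question is how many of the added parameters survive when these variables are summed out. Montúfar and Morton [12] studied this question for Kronecker product models, in which every visible statistic interacts with every hidden statistic. Mixture models and restricted Boltzmann machines belong to this class. With $N$ visible states and factors of ranks $a$ and $b$, the dimension is at most $\min\{N,ab\}-1$. This number is the expected dimension, and a model that falls short of it is defective.

The general result of [12] concerns a visible $k$-interaction model and a hidden hierarchical model. It gives the expected dimension if the visible state space contains $b$ disjoint Hamming balls of radius $k$, or under a corresponding covering condition. The proof follows Draisma's tropical method [8]. The packing condition can be very restrictive. For $n$ binary variables and $k$ a small fixed fraction of $n$, the Elias bound [10, Chapter 17] confines $b$ to an exponentially small part of the range $b\le N/a$. The conclusion of [12] leaves general visible hierarchical models as an open direction.

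Other results are known for mixtures, which correspond to secant varieties. Binary independence models were settled in [7], and general independence models were studied in [1]. Two-component mixtures of decomposable graphical models were treated in [4], and bounds for general toric varieties were given in [9]. The strongest general tool is the stationarity lemma of Blomenhofer and Casarotti [6], which builds on [2, 13]. Applied to a hierarchical model, it gives the expected dimension of the $b$-mixture when $|b-N/a|\ge a$. It leaves open the values of $b$ near $N/a$, and so it does not identify the smallest full-dimensional model.

We determine the dimension for every hidden factor, whenever the visible factor is a hierarchical model with $N\ge a^{12}$ (Theorem 11). The interaction structure and the alphabet sizes are arbitrary. For instance, on $n$ variables with a common alphabet one may add to the main effects any interactions of order at most $n/100$. A classical example shows that the threshold must be at least quadratic in $a$. This theorem concerns the actual dimension. For the tropical dimension we prove a constant-factor bound, valid also for visible factors that are not hierarchical (Theorem 15), and we show that a constant factor can indeed be lost (Example 17).

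The main proof degenerates the Jacobian to a block diagonal matrix, as in [1]. Each block has maximal rank, by an argument from [6]. For an exact answer, the rows must be divided evenly among the blocks, and divisibility usually prevents this. The new ingredient is a degeneration that moves exactly one dimension from a block to an adjacent block. We construct it from the autocorrelation function of an interaction ball.

Section 2 reduces the problem to a sum of subspaces, and Section 3 describes these subspaces for hierarchical models. Section 4 contains the general position lemma. Section 5 constructs the degeneration that moves one dimension. Section 6 proves the main theorem. Section 7 treats the tropical dimension, and Section 8 lists what remains open.

## 2 Kronecker Product Models

Let $\mathcal X$ and $\mathcal Y$ be finite sets and put $N=|\mathcal X|$. Let $A\in\mathbb R^{a\times\mathcal X}$ and $B\in\mathbb R^{b\times\mathcal Y}$ have ranks $a$ and $b$, and columns $A_x$ and $B_y$. We always assume that both row spans contain the constant functions. We write $V$ for the row span of $A$.

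**Definition 1.** The Kronecker product model $\mathcal M_{A\otimes B}$ consists of the marginals on $\mathcal X$ of the distributions
$$p_\Theta(x,y)\propto\exp\langle\Theta A_x,B_y\rangle,\qquad\Theta\in\mathbb R^{b\times a}.$$

The model depends only on the two row spans. For the identity matrix $B=I_b$ it is the $b$-mixture of the visible family. By [12, Section 2],
$$\dim\mathcal M_{A\otimes B}+1=\max_\Theta\ \operatorname{rank}\Big(A_x\otimes\sum_y p_\Theta(y|x)B_y\Big)_{x\in\mathcal X}.\tag{1}$$

**Lemma 2.** *For all $f_1,\dots,f_b\in V$,*
$$\dim\mathcal M_{A\otimes B}+1\ \ge\ \dim\big(e^{f_1}V+\dots+e^{f_b}V\big),$$
*where exponentials and products are entrywise.*

*Proof.* Choose a function $\gamma$ in the row span of $B$ that takes different values on different columns. Order $\mathcal Y$ so that $\gamma$ is non-increasing. Bring $B$ to reduced row echelon form, with pivots $y_1,\dots,y_b$. Then $\gamma(y)=\sum_j\gamma(y_j)B_{j,y}$. Moreover, $B_{j,y}\ne0$ implies that $\gamma(y)<\gamma(y_j)$ or $B_y=B_{y_j}$.

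For $\alpha>0$ choose $\Theta$ with $(\Theta A_x)_j=f_j(x)+\alpha\gamma(y_j)$. In the matrix (1), clear the denominator of each column, and divide the $j$-th group of $a$ rows by $e^{\alpha\gamma(y_j)}$. In this group, column $x$ becomes $A_x$ times
$$\sum_yB_{j,y}\exp\Big(\sum_lf_l(x)B_{l,y}+\alpha\big(\gamma(y)-\gamma(y_j)\big)\Big).$$
As $\alpha\to\infty$ this tends to $n_je^{f_j(x)}$, where $n_j\ge1$ counts the columns equal to $B_{y_j}$. The limit matrix has row span $\sum_je^{f_j}V$. The claim follows because rank is lower semicontinuous. ∎

For hidden factors made of independent variables, this comparison with mixtures appears in [12, Section 8] and [5, Section 4].

## 3 Hierarchical Models

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ with $n\ge1$, where $\mathcal X_i=\mathbb Z/q_i\mathbb Z$ and $q_i\ge2$. We write $e_i$ for the state with entry $1$ at position $i$ and $0$ elsewhere, and $\delta_x$ for the indicator vector of a state $x$. For $I\subseteq[n]$ put
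$$\mathcal X_I=\prod_{i\in I}\mathcal X_i,\qquad H_I=\mathbb R^{\mathcal X_I}=\bigotimes_{i\in I}\mathbb R^{\mathcal X_i},\qquad G_I=\prod_{i\in I}\mathrm{GL}(\mathbb R^{\mathcal X_i}).$$
A *complex* on $I$ is a family of subsets of $I$ closed under taking subsets. Its members are *faces*, and its maximal members are *facets*.

**Definition 3.** Let $\Gamma$ be a complex on $I$, and let $p=(p_i)_{i\in I}$ with $0\ne p_i\in\mathbb R^{\mathcal X_i}$. The *$\Gamma$-space with base point $p$* is
$$V_\Gamma(p)=\sum_{\lambda\in\Gamma}H_\lambda\otimes\bigotimes_{i\in I\setminus\lambda}p_i\ \subseteq H_I.$$
For $\Gamma=\{\emptyset\}$ it is spanned by $\bigotimes_ip_i$, and we call it a *line*. For the empty family it is zero.

We have $gV_\Gamma(p)=V_\Gamma(gp)$ for $g\in G_I$, so the $\Gamma$-spaces form a single orbit. If $p_i=\delta_{c_i}$ for all $i$, then $V_\Gamma(p)$ is the coordinate subspace of the *$\Gamma$-ball* $\{x:\operatorname{supp}(x-c)\in\Gamma\}$. Hence every $\Gamma$-space has dimension
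$$K(\Gamma)=\sum_{\lambda\in\Gamma}\prod_{i\in\lambda}(q_i-1).$$

Throughout, $\Lambda$ is a complex on $[n]$ that contains every singleton. The *hierarchical model* with interactions $\Lambda$ has row span $V=V_\Lambda(\mathbf 1,\dots,\mathbf 1)$, so $a=K(\Lambda)$. We will use the bounds
$$|\lambda|\le|\mathcal X_\lambda|\le a\quad(\lambda\in\Lambda),\qquad a\ge1+\sum_i(q_i-1)\ge1+\log_2N.\tag{2}$$

Let $D(r)$ be the largest dimension of a sum of $r$ $\Lambda$-spaces. The dimension of such a sum is the rank of a matrix that depends polynomially on the base points. The maximum is therefore attained at *general* base points, meaning those in a non-empty Zariski open set.

**Proposition 4.** *If $A$ defines the hierarchical model with interactions $\Lambda$, then $\dim\mathcal M_{A\otimes B}+1\ge D(b)$.*

*Proof.* The value $D(b)$ is attained at base points with positive entries, since these are Zariski dense. For such a point, $V_\Lambda(p)=e^fV$ with $f(x)=\sum_i\log p_i(x_i)$, and $f\in V$. Apply Lemma 2. ∎

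Now let $[n]=O\sqcup J$. Then $\mathbb R^{\mathcal X}$ is the direct sum of the *blocks* $\delta_z\otimes H_J$, $z\in\mathcal X_O$. A subspace *splits over $\mathcal X_O$* if it is the sum of its intersections with the blocks, which we call its *components*. The *load* that a collection of split subspaces puts on a block is the sum of the dimensions of their components in that block.

A $\Lambda$-space is *centered at* $c\in\mathcal X_O$ if $p_i=\delta_{c_i}$ for all $i\in O$. The remaining part $p_J$ of the base point is left free. For $z\in\mathcal X_O$ define
$$\Lambda_z=\{\nu\subseteq J:\operatorname{supp}(z)\cup\nu\in\Lambda\},\qquad w(z)=K(\Lambda_z).$$

**Lemma 5.** *A $\Lambda$-space centered at $c$ splits over $\mathcal X_O$. Its component in block $z$ is $V_{\Lambda_{z-c}}(p_J)$, of dimension $w(z-c)$. Furthermore,*
$$\sum_zw(z)=a,\qquad w(-z)=w(z)\le w(0).$$
*If $\operatorname{supp}(z-c)$ is a facet of $\Lambda$, then the component is a line.*

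*Proof.* For $\lambda\subseteq O$, the space $H_\lambda\otimes\bigotimes_{i\in O\setminus\lambda}\delta_{c_i}$ is spanned by the $\delta_z$ with $\operatorname{supp}(z-c)\subseteq\lambda$. Since $\Lambda$ is closed under subsets, $V_\Lambda(p)$ is the sum of the spaces $\delta_z\otimes H_\nu\otimes\bigotimes_{i\in J\setminus\nu}p_i$ with $\operatorname{supp}(z-c)\cup\nu\in\Lambda$. This gives the components. The other statements follow from the definitions. ∎

## 4 Subspaces in General Position

The next lemma is a version of [6, Lemma 3.2 and Theorem 3.4] for subspaces of different types. The argument is theirs, and we include it for completeness.

**Lemma 6.** *Let $U_1,\dots,U_m\subseteq H_I$ be subspaces of dimension at most $u$, where $u\ge1$, and put $L=\sum_j\dim U_j$.*

1. *If $E\subseteq H_I$ is a subspace and $L+u\dim E\le\dim H_I$, then $E\cap\sum_jg_jU_j=0$ for general $g_1,\dots,g_m\in G_I$.*
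2. *If $L+u^2\le\dim H_I$, then $\sum_jg_jU_j$ is direct for general $g_1,\dots,g_m\in G_I$.*

*Proof.* For any list of subspaces write $W(g)=\sum_jg_jU_j$, and let $\kappa$ be the dimension of $E\cap W(g)$ for general $g$. Suppose that $\kappa>0$ for the given list. As long as possible, append a subspace of dimension at most $u$ that increases $\kappa$. This stops after at most $\dim E-1$ steps. For the final list we therefore have $W(g)\ne H_I$ for all $g$.

Let $(g,g')$ be a general pair of tuples for the final list. Replacing $g_j$ by $g'_j$ does not change $E\cap W(g)$. Indeed, the intersections before and after the replacement both lie in $E\cap(W(g)+g'_jU_j)$, and all three spaces have dimension $\kappa$. Replacing the entries one at a time gives $E\cap W(g)=E\cap W(g')$.

Fixing $g$, we obtain a vector $v\ne0$ that lies in $W(g')$ for all $g'$ in a non-empty Zariski open set $\Omega$. The group $G_I$ spans $\operatorname{End}(H_I)$, so finitely many translates $h_lv$ span $H_I$. For $g'$ in the non-empty set $\bigcap_lh_l\Omega$, the space $W(g')$ contains all of them. This contradiction proves the first item. The second follows by induction on $m$, taking $E=U_m$. ∎

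Lines allow us to use up the room that Lemma 6 leaves free.

**Corollary 7.** *Let $E\subseteq H_I$ be a subspace. Let $\Gamma_1,\dots,\Gamma_m$ be complexes on $I$ with $K(\Gamma_j)\le a$, at least $\ell$ of which equal $\{\emptyset\}$. Put $L=\dim E+\sum_jK(\Gamma_j)$. If*
$$L-\ell+a\max\{a,\dim E\}\le\dim H_I,$$
*then $E+\sum_jV_{\Gamma_j}(p^{(j)})$ has dimension $\min\{L,\dim H_I\}$ for general base points.*

*Proof.* Set $\ell$ lines aside. By Lemma 6, the other spaces and $E$ form a direct sum. Product vectors span $H_I$, so each further general line increases the dimension until the sum is all of $H_I$. ∎

The components of a split subspace in different blocks depend on the same parameters. We can still apply these statements block by block, because finitely many non-empty Zariski open subsets of the parameter space always intersect.

## 5 Moving a Single Dimension

**Definition 8.** Let $W(\varepsilon)$ be a sum of $r$ $\Lambda$-spaces whose base points depend continuously on a real parameter $\varepsilon$. Let $\Xi$ be a fixed subspace contained in $W(\varepsilon)$ for all $\varepsilon\ne0$. We call $W(0)+\Xi$ an *$r$-limit*.

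A $\Lambda$-space is a $1$-limit. The group $G_{[n]}$ preserves $r$-limits, and the sum of an $r$-limit and an $r'$-limit is an $(r+r')$-limit. For small $\varepsilon\ne0$, semicontinuity gives
$$\dim(W(0)+\Xi)\le\dim(W(\varepsilon)+\Xi)=\dim W(\varepsilon)\le D(r).\tag{3}$$

Our plan is to fill one block exactly while leaving room in all the others. A further line in the full block is then redundant, and a perturbation recovers it in an adjacent block of our choice. Recovering a redundant condition from a derivative is in the spirit of the differential Horace method [3].

To single out one block, we place $w(c)$ spaces at each center $c$. The resulting load is the autocorrelation of $w$. Call $i$ a *cone point* of $\Lambda$ if $\lambda\cup\{i\}\in\Lambda$ for every $\lambda\in\Lambda$.

**Lemma 9.** *Suppose that $\Lambda$ has no cone point. Let $[n]=O\sqcup J$ and $\sigma=\sum_cw(c)^2$. Then*
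$$\sum_cw(c)\,w(z-c)\le\sigma-1\qquad\text{for all }0\ne z\in\mathcal X_O.$$

*Proof.* The integer $\sigma-\sum_cw(c)w(z-c)$ equals $\frac12\sum_c(w(c)-w(c-z))^2$. So it suffices to show that $z$ is not a period of $w$.

Suppose it is, and put $\zeta=\operatorname{supp}(z)$. The value $w(c)$ depends only on $\operatorname{supp}(c)$, and we write it as $\omega(\operatorname{supp}c)$. The function $\omega$ is non-increasing under inclusion. For $\mu\subseteq O\setminus\zeta$, periodicity gives $\omega(\mu)=\omega(\mu\cup\zeta)$. Hence $\omega$ is constant on the sets between $\mu$ and $\mu\cup\zeta$.

Fix $i\in\zeta$. It follows that $\omega(\lambda)=\omega(\lambda\cup\{i\})$ for every $\lambda\subseteq O$. These two numbers are the values of $K$ on the nested complexes
$$\{\nu\subseteq J:\lambda\cup\nu\in\Lambda\}\ \supseteq\ \{\nu\subseteq J:\lambda\cup\{i\}\cup\nu\in\Lambda\}.$$
Since $K$ is strictly increasing, the two complexes coincide for every $\lambda$. Thus $i$ is a cone point, a contradiction. ∎

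**Lemma 10.** *Suppose that $\Lambda$ has no cone point, $a\ge4$ and $N\ge a^{12}$. Let $F$ be a facet and $i\in F$. There are an integer $r_i\le4a^4$ and two $r_i$-limits $E_i^0$, $E_i^1$ of dimension $r_ia$ that split over $\mathcal X_F$. Compared with $E_i^0$, the load of $E_i^1$ is smaller by one in block $0$, larger by one in block $e_i$, and equal elsewhere.*

*Proof.* We first choose a finer block decomposition. Since $i$ is not a cone point, some facet $F'$ avoids it. By (2), there is an index $j\notin F\cup F'$, and the variables outside $F\cup F'\cup\{j\}$ have at least $N/a^3\ge3a^4$ joint states. Among these variables choose an inclusion-minimal set $J$ with $|\mathcal X_J|\ge3a^4$. Let $O=[n]\setminus J$, and use the notation of Lemmas 5 and 9. For $l\in J$ we have $w(0)\ge q_l$, so minimality gives
$$|\mathcal X_J|/w(0)<3a^4.\tag{4}$$

Let $c^*=\sum_{l\in F'}e_l\in\mathcal X_O$. A space centered at $c^*$ meets block $0$ in a line, and $w(c^*)=1$. Put $t=3a^2$. Since $\sigma\le a^2$, there are integers $t'\ge0$ and $0\le s<w(0)$ with
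$$|\mathcal X_J|=t\sigma+t'w(0)+s.$$
Take the following $\Lambda$-spaces, with general and independent base points on $J$:

- $t\,w(c)$ spaces centered at $c$, for each $c\in\mathcal X_O$;
- $t'$ further spaces centered at $0$;
- $s$ further spaces centered at $c^*$;
- one last space centered at $c^*$, which we call the *moving space*.

By (4), their number is $r_i=ta+t'+s+1\le3a^3+3a^4+a\le4a^4$.

The spaces other than the moving one put load exactly $|\mathcal X_J|$ on block $0$. At least $t\ge a^2$ of their components there are lines. By Corollary 7, their sum contains all of block $0$. On any other block, Lemma 9 bounds the load of all $r_i$ spaces by
$$t(\sigma-1)+t'w(0)+(s+1)w(0)\ \le\ |\mathcal X_J|-t+a^2\ =\ |\mathcal X_J|-2a^2.\tag{5}$$

Now let $l\in\{i,j\}$, so that $l\in O\setminus F'$. In the base point $p$ of the moving space, replace $p_l=\delta_0$ by $\delta_0+\varepsilon\delta_1$. Let $W(\varepsilon)$ be the sum of all $r_i$ spaces, and write $v=\bigotimes_{k\in J}p_k$. The summand of the moving space indexed by $F'$ contains the vector
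$$(\delta_0+\varepsilon\delta_{e_l})\otimes v\ \in\ H_O\otimes H_J.$$
The other spaces already span $\delta_0\otimes v$. Therefore $\Xi_l=\mathbb R\,(\delta_{e_l}\otimes v)$ lies in $W(\varepsilon)$ for all $\varepsilon\ne0$. Define the $r_i$-limits
$$E_i^0=W(0)+\Xi_j,\qquad E_i^1=W(0)+\Xi_i.$$
Both split over $\mathcal X_O$, and hence over $\mathcal X_F$.

At $\varepsilon=0$ the moving space has zero component in block $e_l$, because $F'\cup\{l\}\notin\Lambda$. So, within that block, $\Xi_l$ is a general line whose base point is independent of the other components. By (5) and Corollary 7, the sum of the components in each block $z\ne0$ is direct, also with $\Xi_l$ included. Thus one dimension is lost in block $0$, one is gained in block $e_l$, and the total is $r_ia$.

Finally, the restriction of $e_j$ to $F$ is $0$, while the restriction of $e_i$ to $F$ is $e_i$. This gives the statement about the loads. ∎

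## 6 Large Hierarchical Models Are Not Defective

**Theorem 11.** *Let $A$ define a hierarchical model on $N$ states whose interaction complex $\Lambda$ contains every singleton. Let $a=\operatorname{rank}A$ and suppose that $N\ge a^{12}$. Then, for every hidden factor $B$ of rank $b$,*
$$\dim\mathcal M_{A\otimes B}=\min\{N,ab\}-1.$$

*Proof.* The right side is an upper bound, by (1). In view of Proposition 4, it suffices to show that $D(r)=\min\{N,ra\}$ for all $r$. Part of a direct sum is direct, and a spanning sum remains spanning when enlarged. So we may assume that $r$ is $\lfloor N/a\rfloor$ or $\lceil N/a\rceil$.

*Removing cone points.* If $i$ is a cone point, then the $\Lambda$-spaces are the tensor products of $\mathbb R^{\mathcal X_i}$ with the $\Lambda'$-spaces, where $\Lambda'$ consists of the faces avoiding $i$. Deleting variable $i$ divides $N$, $a$ and $D(r)$ by $q_i$, and preserves the inequality $N\ge a^{12}$. Since $N>a$, repeating this cannot delete all the variables. We may thus assume that $\Lambda$ has no cone point. By (2) we have $a\ge2$ and $a\ge1+12\log_2a$, which forces $a>64$.

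*Choosing the subspaces.* Fix a facet $F$ and put $I=[n]\setminus F$. We use the blocks indexed by $\mathcal X_F$. Each has dimension
$$N'=N/|\mathcal X_F|\ge a^{11}.$$
For each pair $(i,z)\in F\times\mathcal X_F$ take $a^2$ copies of the space $E_i^0$ from Lemma 10, translated by $z$ in the coordinates $F$. Translations belong to $G_{[n]}$, so each copy is an $r_i$-limit. Altogether the copies use
$$r_0=a^2|\mathcal X_F|\sum_{i\in F}r_i\le4a^8$$
of the $r$ available $\Lambda$-spaces. Since all translates occur equally often, the copies put the same load on every block. This load is $a^3\sum_{i\in F}r_i\le4a^8$.

Write $r-r_0=m|\mathcal X_F|+r'$ with $0\le r'<|\mathcal X_F|$. Since $r\ge a^{11}$,
$$m\ge a^{10}-4a^7\ge6a^9.$$
Take $m$ $\Lambda$-spaces centered at each $c\in\mathcal X_F$, and $r'$ more centered at $0$. By Lemma 5, the first $m|\mathcal X_F|$ of them put load $ma$ on every block, including at least $m$ lines. The last $r'$ contribute a non-negative integer load vector $\tau$ with total $r'a<a^2$.

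*Balancing the loads.* Let $\tau'$ be a non-negative integer vector with the same total as $\tau$ and with entries differing by at most one. Regard $\tau$ as an arrangement of $r'a$ tokens on $\mathcal X_F$. Move the tokens to the arrangement $\tau'$ by steps $z\to z+e_i$, $i\in F$, so that no token visits a state twice. Each step is then used fewer than $a^2$ times.

For every use of the step $z\to z+e_i$, replace one of the copies indexed by $(i,z)$ with the corresponding translate of $E_i^1$. By Lemma 10, these replacements change the load vector by $\tau'-\tau$. The resulting total loads $L_z$ differ by at most one and sum to $ra$. As $N'$ is an integer, either all $L_z\le N'$ or all $L_z\ge N'$. Consequently,
$$\sum_z\min\{L_z,N'\}=\min\{ra,N\},\qquad L_z\le N'+a.\tag{6}$$
The copies now put load at most $5a^8$ on each block.

*Computing the rank.* Apply an independent general element of $G_I$ to each copy. This preserves the splitting and the loads. Each component of a copy has dimension at most $u=4a^5$, and
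$$5a^8+u^2\le a^{11}\le N'.$$
By Lemma 6, the components of the copies in block $z$ form a direct sum $E_z$, for every $z$. Fix these spaces, and note that $\dim E_z\le5a^8$.

Choose general base points on $I$ for the remaining $r-r_0$ spaces. In each block,
$$L_z-m+a\max\{a,\dim E_z\}\le N'+a-6a^9+5a^9\le N'.$$
By Corollary 7, the sum of all components in block $z$ has dimension $\min\{L_z,N'\}$. By (6) we have constructed an $r$-limit of dimension $\min\{ra,N\}$. Inequality (3) finishes the proof. ∎

In particular, under the hypothesis of the theorem, the model is full dimensional exactly when $b\ge\lceil N/a\rceil$. The following special case includes $k$-interaction models whose order grows linearly with the number of variables.

**Corollary 12.** *Let $q_1=\dots=q_n=q\ge2$. Suppose that $\Lambda$ contains every singleton and that each face has at most $n/100$ elements. Then $\mathcal M_{A\otimes B}$ has the expected dimension for every $B$.*

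*Proof.* The binary entropy of $1/100$ is less than $0.081$. Hence
$$a\le(q-1)^{n/100}\sum_{k\le n/100}\binom nk\le(q-1)^{n/100}\,2^{0.081n}.$$
Since $(q-1)^{0.12}\,2^{0.972}\le q$ for all integers $q\ge2$, we obtain $a^{12}\le q^n$. ∎

A threshold of at least quadratic size is necessary. The following defective family is well known; see [1].

**Example 13.** Consider the independence model with alphabet sizes $2,2,q,q$, where $q\ge2$. Here $a=2q+1$ and $N=(a-1)^2$. For $b=2q-1$ we have $ab=N-1$, so the $b$-mixture has expected dimension $N-2$.

Grouping the variables as $13|24$ or as $14|23$ turns a distribution into a $2q\times2q$ matrix. Both determinants vanish on the mixture, and both are irreducible. They are not proportional, since the entries at $(0,0,0,0)$ and $(0,1,1,0)$ occur together in a monomial of the first but not of the second. Thus the dimension is at most $N-3$. No exponent below $2$ can replace $12$ in Theorem 11.

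## 7 The Tropical Dimension

In this section $A$ is any matrix as in Section 2 with distinct columns. The tropical model $\mathcal M^{\mathrm{trop}}_{A\otimes B}$ is the image of $\Theta\mapsto(\max_y\langle\Theta A_x,B_y\rangle)_x$, modulo constants. For generic $\Theta$, let $B_{h(x)}$ be the unique maximizing column. By [12, Sections 2 and 3],
$$\dim\mathcal M^{\mathrm{trop}}_{A\otimes B}+1=\max_{\Theta\text{ generic}}\operatorname{rank}(A_x\otimes B_{h(x)})_x\ \le\ \dim\mathcal M_{A\otimes B}+1.\tag{7}$$
We ask how much this inequality can lose. We identify states with columns of $A$, so that subsets of $\mathcal X$ have ranks, bases and convex hulls. The elements of $V$ are then the affine functions on $\mathcal X$.

**Lemma 14.** *Every non-empty $S\subseteq\mathcal X$ has a basis $C$ such that some $f\in V$ is positive on $C$ and negative on $S\setminus C$.*

*Proof.* We use induction on $|S|$, the case $|S|=1$ being clear. Let $v$ be a vertex of $\operatorname{conv}S$ and put $S'=S\setminus\{v\}$. There is $\varphi\in V$ with $\varphi(v)>0$ and $\varphi\le0$ on $S'$, such that $T=\{x\in S':\varphi(x)=0\}$ has rank one less than $S$. Indeed, if $v$ lies outside the affine hull of $S'$, take $\varphi$ vanishing on $S'$. Otherwise, take a facet inequality of $\operatorname{conv}S'$ that $v$ violates.

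Let $C'$ and $f'$ be given by induction for $T$. Then $C=C'\cup\{v\}$ and $f=f'+\alpha\varphi$ have the required properties for large $\alpha$. ∎

Let $\rho_b(A)$ be the largest size of a union of $b$ independent subsets of $\mathcal X$.

**Theorem 15.** *For every hidden factor $B$ of rank $b$,*
$$\Big(1-\big(1-\tfrac1b\big)^b\Big)\rho_b(A)\ \le\ \dim\mathcal M^{\mathrm{trop}}_{A\otimes B}+1\ \le\ \dim\mathcal M_{A\otimes B}+1\ \le\ \rho_b(A).$$
*In particular, the left side of (7) is at least $1-1/e$ times the right side.*

*Proof.* Expand a non-zero minor of the matrix (1) along its $b$ groups of rows. A non-zero term partitions the columns of the minor into $b$ independent sets. This gives the last inequality.

For the first inequality, put $S_b=\mathcal X$. For $j=b,\dots,1$, apply Lemma 14 to $S_j$ to obtain $C_j$ and $f_j$, and put $S_{j-1}=S_j\setminus C_j$. If $S_j$ is empty, take $C_j=\emptyset$ and $f_j=0$. After $m$ points have been removed, the remaining set has rank at least $(\rho_b(A)-m)/b$. Induction gives
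$$\sum_j|C_j|\ge\Big(1-\big(1-\tfrac1b\big)^b\Big)\rho_b(A).$$

Choose a complete flag of faces $\emptyset=P_0\subset P_1\subset\dots\subset P_b$ of the polytope $P_b=\operatorname{conv}\{B_y\}$. Let $\beta_j$ be a linear form that is zero on $P_{j-1}$ and positive on $P_j\setminus P_{j-1}$. Choose $\Theta$ with
$$\langle\Theta A_x,B_y\rangle=\sum_j\alpha^jf_j(x)\beta_j(B_y),$$
where $\alpha$ is large. For $x\in C_j$ we have $f_l(x)<0$ for all $l>j$, and $f_j(x)>0$. Maximizing the terms in decreasing order of $l$ shows that every maximizing column lies in $P_j\setminus P_{j-1}$. This remains true after a small generic perturbation of $\Theta$.

The vectors $A_x\otimes B_{h(x)}$ with $x\in\bigcup_jC_j$ are then independent. Given a non-trivial relation, let $j$ be the largest index for which $C_j$ is involved. Applying $\mathrm{id}\otimes\beta_j$ gives a non-trivial relation on $C_j$, which is impossible. Now use (7). ∎

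Successive removal of simplices is used in [9] to bound the actual dimension of toric secant varieties. For mixtures, the upper bound $\rho_b(A)$ is the matroid union bound; see [11]. Theorem 15 gives a bound for all hierarchical models, including those below the threshold of Theorem 11.

**Corollary 16.** *For every hierarchical visible factor and every $B$,*
$$\dim\mathcal M^{\mathrm{trop}}_{A\otimes B}+1\ge(1-1/e)\min\{N,ab\}.$$

*Proof.* Every $\Lambda$-ball is a basis [12, Section 4]. Averaging over the centers gives $\operatorname{rank}S\ge a|S|/N$ for all $S\subseteq\mathcal X$. The matroid union theorem [14] states that $\rho_b(A)=\min_S(N-|S|+b\operatorname{rank}S)$. This is at least $\min\{N,ab\}$. ∎

The constant $1-1/e$ in Theorem 15 cannot be replaced by any number above $3/4$.

**Example 17.** Let $b\ge2$ and $d=2b-1$. Let $A^0$ have the columns $\delta_i+\delta_j\in\mathbb R^d$, for unordered pairs $i,j\in\mathbb Z/d\mathbb Z$ with $i=j$ allowed. Then $N=bd$. Choose positive numbers $\eta_i$ that are algebraically independent over $\mathbb Q$, and let $A$ have the columns
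$$A_{ij}=\frac{\delta_i+\delta_j}{\eta_i+\eta_j}.$$
Both row spans contain the constants.

Rescaling columns by positive numbers changes neither $h$ nor the rank in (7). So $A$ and $A^0$ give the same tropical dimension. The $b$-mixture for $A^0$ consists of symmetric $d\times d$ matrices of rank at most $b$. Therefore
$$\dim\mathcal M^{\mathrm{trop}}_{A\otimes I_b}+1\le bd-\binom b2=\frac{3b-1}{4b-2}\,N.$$

On the other hand, for each $i$ the numbers $1/(\eta_i+\eta_j)$ are linearly independent over $\mathbb Q$, and hence so are the columns of $A$. Distinct monomials in the entries of $(e^{\langle\theta,A_x\rangle})_x$ are thus distinct exponential functions of $\theta$. It follows that $\{e^f:f\in V\}$ is Zariski dense in $\mathbb R^{\mathcal X}$. We may therefore replace the vectors $e^{f_j}$ in Lemma 2 by arbitrary vectors.

For each $s=0,\dots,b-1$ the columns $A_{i,i+s}$ form a basis, because a permutation matrix of odd order has no eigenvalue $-1$. These $b$ bases partition $\mathcal X$. Using their indicator vectors gives $\dim\mathcal M_{A\otimes I_b}+1=N$. So the model is full dimensional, while its tropical version misses almost a quarter of the dimensions when $b$ is large.

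## 8 Conclusion

For a visible hierarchical model with $N\ge a^{12}$, parameter counting gives the dimension of every Kronecker product model. No error correcting code is needed, and the hidden factor matters only through its rank. Without any size assumption, the tropical method determines the Jacobian rank up to a factor $1-1/e$.

We have not found the optimal constants. The best exponent in Theorem 11 lies between $2$ and $12$, and most of the loss comes from the number of spaces used in Lemma 10. The worst ratio between the two sides of (7) lies between $1-1/e$ and $3/4$. The matrix in Example 17 is not hierarchical, and we do not know whether the tropical dimension is also the expected one under the hypothesis of Theorem 11.

## References

1. H. Abo, G. Ottaviani, and C. Peterson. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361:767–792, 2009.
2. B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392:16–26, 1988.
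3. J. Alexander and A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.* 140:303–325, 2000.
4. Y. Alexandr, J. I. Coons, and N. Sturma. Mixtures of discrete decomposable graphical models. arXiv:2401.15950.
5. D. Antolini, G. Montúfar, and A. Oneto. Hadamard ranks of algebraic varieties. arXiv:2510.05231.
6. A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
7. M. V. Catalisano, A. V. Geramita, and A. Gimigliano. Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20:295–327, 2011.
8. J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212:349–363, 2008.
9. A. Laface, A. Massarenti, and R. Rischter. On secant defectiveness and identifiability of Segre–Veronese varieties. arXiv:2006.02395.
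10. F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.
11. F. Mohammadi, J. Sidman, and L. Theran. Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389.
12. G. Montúfar and J. Morton. Dimension of marginals of Kronecker product models. arXiv:1511.03570.
13. G. Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math. Acad. Sci. Paris* 355:272–276, 2017.
14. J. Oxley. *Matroid Theory.* Second edition, Oxford University Press, 2011.
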